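# The Price of Ordering the Gauss-Newton Hessian Matrix by Angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Reiz, Yu, Bungartz and Biros compress the Gauss-Newton Hessian (GNH) matrix of a multilayer perceptron in the hierarchically semi-separable format, using a cluster tree built from Gram angles. Angles ignore the signs of the entries. We determine what this costs in the worst case, when some tree gives exact off-diagonal rank at most $r$. Let $r\ge 64$, let $\epsilon$ be small, and take any sufficiently wide ReLU architecture with at least two layers. We show that every rule choosing the tree from the angles and the diagonal needs, on some GNH matrix, rank $\Omega(r^2/\epsilon^2)$ for relative error $\epsilon$ in the Frobenius norm. In the 2-norm the bound is $\Omega(\min\{r/\epsilon^2,\,r^{3/2}/\epsilon\})$. In particular, for two-layer networks with $N$ weights, ordering by angles can raise the rank from $O(\sqrt N)$ to $\Omega(N)$ at a fixed accuracy. With the error measured block by block, an exhaustive search attains both bounds up to constants. A polynomial-time rule attains the Frobenius bound up to logarithmic factors, also for the error of the whole matrix.

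## 1. Introduction

A multilayer perceptron (MLP) with layer sizes $d_0,\dots,d_L$ maps an input $x^0$ to an output $x^L$ through
$$x^\ell=s(W_\ell\,x^{\ell-1}),\qquad W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}},\quad \ell=1,\dots,L.$$
It has $N=\sum_\ell d_{\ell-1}d_\ell$ weights. Our examples use the ReLU activation $s(t)=\max\{t,0\}$ and the mean squared loss on $n$ data points.

**Definition 1.1 (Gauss-Newton Hessian).** Let $J_i\in\mathbb R^{d_L\times N}$ be the derivative of the output with respect to the weights at data point $i$. The GNH matrix of the mean squared loss is $H=\frac1n\sum_{i=1}^nJ_i^TJ_i$.

Chen et al. [3] evaluate entries of $H$ quickly and pass them to the GOFMM method [13], which returns a hierarchically semi-separable (HSS) approximation. At off-diagonal rank $r_o$, this takes $O(Nr_o)$ memory and $O(Nr_o^2)$ work to factor. The rank depends on how the indices are grouped.

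**Definition 1.2 (Off-diagonal rank).** A *cluster tree* $\mathcal T$ splits $\{1,\dots,N\}$ recursively into two nonempty parts until singletons remain. Write $\bar\alpha$ for the complement of a node $\alpha$. For a symmetric matrix $A$, let
$$r(A,\mathcal T)=\max_{\alpha\in\mathcal T}\operatorname{rank}A_{\alpha\bar\alpha},\qquad r_*(A)=\min_{\mathcal T}r(A,\mathcal T).$$

Weights have no spatial coordinates, so the tree is read off from the matrix. The experiments in [3] use the angle distance
$$d_{ij}=1-H_{ij}^2/(H_{ii}H_{jj}).\tag{1.1}$$
We ask how close to $r_*(H)$ any use of this distance can come.

### 1.1. Previous work

Earlier work falls into two groups. The first takes the tree as given and studies how well the blocks can be approximated. Near-optimal algorithms are known both for non-nested bases [4] and for the HSS format [1]. These guarantees compare with the best approximation on the same tree.

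The second group chooses the tree. GOFMM [13] clusters by Gram distances, Rebrova et al. [12] compare clustering methods for kernel matrices experimentally, and Parshakova et al. [11] fit a hierarchy by spectral heuristics. The authors of [13] note that their method cannot guarantee both accuracy and cost, since a matrix may have no good hierarchical approximation. This leaves open the matrices that do have one. For those, we know of no earlier upper or lower bound on the loss caused by using (1.1).

Two notions from other areas are related. The quantity $r_*$ is the real analogue of the rank-width of Oum and Seymour [10]. The smallest rank compatible with given entry magnitudes is studied by Goucha and Gouveia [6]. In our problem the signs are fixed but unknown.

### 1.2. Contributions

Suppose that $r_*(H)\le r$. We prove the following.

- **A lower bound (Theorem 3.1).** Let $r\ge64$, $\epsilon\le1/1200$, $d_0\ge2r$ and $d_1,d_2\ge r$. In the worst case, every rule based on angles needs rank $\Omega(\min\{r^2/\epsilon^2,\,rd_0\})$ in the Frobenius norm and $\Omega(\min\{r/\epsilon^2,\,r^{3/2}/\epsilon,\,rd_0\})$ in the 2-norm. The rule may use all angles exactly and unlimited time. If $r$ exceeds a constant times $\log^2N$, the bounds also cover the splitting procedure of GOFMM, run on exact entries with either of its Gram distances.
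- **Matching rules (Theorems 4.2 and 4.3).** For every symmetric matrix, an exhaustive search on the entry magnitudes attains these rates in $r$ and $\epsilon$ on each off-diagonal block. A polynomial-time rule returns a balanced tree on which rank $O(r^2\epsilon^{-2}\log^4N)$ gives Frobenius error $\epsilon\|H\|_F$ for the whole matrix.

The example hides two things in the signs. One is which edges of an expander graph carry blocks of high rank, and this costs a factor $r$. The other is how the hierarchies at the two ends of such an edge line up, and this costs a factor $1/\epsilon^2$. The upper bounds combine the standard leverage-score inequality with a partition of the unknown optimal tree. The polynomial-time rule also uses the recursive sparsest-cut method of [7, 8].

**Outline.** Section 2 defines ordering rules. Section 3 proves the lower bound, Section 4 proves the upper bounds, and Section 5 concludes. Appendix A states the three results that we quote. We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, $|A|$ for the entrywise absolute value, and $U_j$ for the all-ones matrix of order $j$.

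## 2. Background

### 2.1. Ordering rules

For a positive semidefinite matrix, knowing the diagonal and the distances (1.1) is the same as knowing $|H|$. An *angle rule* is any map from $|H|$, and possibly random bits, to a cluster tree. Only the choice of tree is restricted. The low-rank factors may afterwards be computed from $H$ itself.

We also consider rules that see a few signs. A *$\kappa$-column rule* builds the tree from the root by even splits, and reads at most $\kappa$ columns of $H$ at each node. A split may depend on $|H|$, on random bits, and on the columns read at that node and its ancestors.

GOFMM forms a centroid from $O(1)$ sampled indices, selects two pivots, and splits at the median of the difference of the distances to the pivots [13, Algorithm 2.1]. On exact entries it is therefore an $O(1)$-column rule. This holds for (1.1) and for its other distance, $(H_{ii}-2H_{ij}+H_{jj})^{1/2}$.

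Implementations stop before the leaves are singletons. This does not affect a rank bound $R$ if the leaves have at most $R$ indices, because a block with at most $R$ rows has rank at most $R$.

### 2.2. Two standard facts

**Balanced node.** For every index set $X$ with $|X|\ge2$, every cluster tree has a node $\alpha$ with
$$|X|/3\le|\alpha\cap X|\le2|X|/3.\tag{2.1}$$
To find it, descend from the root to the child containing more of $X$, and stop when the upper bound first holds.

**Leverage scores.** For a matrix $C$, let $\lambda_j$ be the $j$th diagonal entry of the orthogonal projector $Q$ onto its row space. Since $C_{ij}=C_{i,:}Qe_j$, the Cauchy-Schwarz inequality gives
$$C_{ij}^2\le\|C_{i,:}\|^2\lambda_j,\qquad\sum_j\lambda_j=\operatorname{rank}C.\tag{2.2}$$

## 3. Lower bound for angle rules

This section constructs a random GNH matrix whose entry magnitudes are fixed.

**Theorem 3.1 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $r\ge64$ and $0<\epsilon\le1/1200$. Consider a ReLU MLP with $L\ge2$, $d_0\ge2r$ and $d_1,d_2\ge r$. Fix one of the two settings
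$$\begin{aligned}
\|\cdot\|_\star&=\|\cdot\|_F, & R&=c\min\{r^2/\epsilon^2,\ rd_0\};\\
\|\cdot\|_\star&=\|\cdot\|, & R&=c\min\{r/\epsilon^2,\ r^{3/2}/\epsilon,\ rd_0\}.
\end{aligned}$$
Then there are fixed weights and a random data set such that:

- In every outcome, no pre-activation vanishes, and $r(H,\mathcal T)\le r$ for some tree $\mathcal T$ of depth $O(\log N)$.
- For every angle rule, with probability at least $1-e^{-cr}$, the returned tree has a node $\alpha$ with
$$\|H_{\alpha\bar\alpha}-Z\|_\star>\epsilon\|H\|_\star\quad\text{whenever }\operatorname{rank}Z\le R.$$
The same holds for every $\kappa$-column rule with $1\le\kappa\le cr/\log^2N$.

On such a tree, no HSS matrix of rank at most $R$ approximates $H$ to relative error $\epsilon$. We first build a matrix $G$ with the required properties and then realize it in a network.

### 3.1. A random matrix with fixed magnitudes

Let $m\ge8$ and $1\le q\le m$ be powers of two. Let $p=4^k$ with $k\ge1$, and put $w=qp$ and $M=mw$.

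**The blocks.** Index $\mathbb R^p$ by strings $z\in(\mathbb F_2^2)^k$, which have $k$ digits with four values each. Let $\Pi_a$ be the symmetric permutation matrix of the shift $z\mapsto z+a$. Define $\Gamma_0=\Lambda_0=1$ and
$$\Gamma_j=2I-\Gamma_{j-1}\otimes U_4,\qquad\Lambda_j=2I+\Lambda_{j-1}\otimes U_4.\tag{3.1}$$
Write $\Gamma=\Gamma_k$ and $\Lambda=\Lambda_k$. By induction, $\Gamma$ has entries $\pm1$ and unit diagonal. The $(z,z')$ entries of both matrices depend only on the length of the longest common prefix of $z$ and $z'$. Hence both commute with every $\Pi_a$, and $\Gamma\Pi_a$ is symmetric.

Let $F$ be the Sylvester-Hadamard matrix of order $q$. It is symmetric, has entries $\pm1$, and satisfies $F^2=qI$. Put
$$K=U_w+\sqrt q\,I_q\otimes\Lambda.$$

**The graph.** Take a simple 4-regular bipartite graph on $m$ vertices whose adjacency matrix $\mathcal A$ has second largest eigenvalue at most $2\sqrt3$ (Theorem A.1). Each left vertex $\mu$ chooses a neighbor $h(\mu)$ and a string $a_\mu$. All choices are uniform and independent.

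Call the edges $\{\mu,h(\mu)\}$ *heavy* and the others *light*. The heavy edges partition the vertices into stars of at most five vertices, where an isolated vertex counts as a star. Set
$$B_e=\begin{cases}F\otimes\Gamma\Pi_{a_\mu}&\text{if }e=\{\mu,h(\mu)\},\\ U_w&\text{if $e$ is light.}\end{cases}$$
The matrix $G$ of order $M$ has diagonal blocks $G_{\mu\mu}=4K$, blocks $G_{\mu\nu}=G_{\nu\mu}=B_e$ for each edge $e=\{\mu,\nu\}$, and zero blocks elsewhere. Its indices are triples $(\mu,u,z)$ with $1\le u\le q$.

**Lemma 3.2.** The matrix $|G|$ does not depend on the random choices. In every outcome:

1. $K\pm B_e\succeq0$ for every edge $e$.
2. $\|K\|_F\le4w$, $\|G\|_F^2\le260\,mw^2$ and $\|G\|\le20w$.
3. $r(G,\mathcal T)\le m+5q$ for a tree $\mathcal T$ of depth $O(\log M)$.

*Proof.* Every $B_e$ has entries $\pm1$, so $|G|$ is fixed.

*Positivity.* Let $a'$ be $a$ without its last digit. Then
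$$\Lambda_j\pm\Gamma_j\Pi_a=2(I\pm\Pi_a)+(\Lambda_{j-1}\mp\Gamma_{j-1}\Pi_{a'})\otimes U_4,$$
so $\Lambda\pm\Gamma\Pi_a\succeq0$ by induction. The eigenvalues of $F$ lie in $\{\pm\sqrt q\}$, so diagonalizing $F$ gives $\sqrt q\,I\otimes\Lambda\pm F\otimes\Gamma\Pi_a\succeq0$. This proves part 1 for heavy edges. For light edges it follows from $\Lambda\succeq0$.

*Norms.* By (3.1), $4^{-j}\|\Lambda_j\|_F\le2^{1-j}+4^{-(j-1)}\|\Lambda_{j-1}\|_F$. Hence $\|\Lambda\|_F\le3p$ and $\|K\|_F\le4w$. Each block row of $G$ contains $4K$ and four blocks of Frobenius norm $w$. This gives both bounds on $G$.

*The tree.* Give the index $(\mu,u,z)$ the label $z+a_\mu$, where $a_\mu=0$ for right vertices. First separate the stars. Within each star, split by the successive digits of the label, using two binary levels for each digit. Finally split each set of equal labels down to singletons. The first and last stages can be done by halving, so the depth is $O(\log M)$.

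Write $G=G_0+G_1$, where $G_0$ consists of the light blocks and the terms $4U_w$ on the diagonal. Its blocks are constant, so $\operatorname{rank}G_0\le m$. The matrix $G_1$ vanishes between different stars. Within a star, its entries depend on the two strings only through the common prefix length of their labels.

There are three kinds of nodes $\alpha$:

- If $\alpha$ is a union of stars, then $(G_1)_{\alpha\bar\alpha}=0$.
- If $\alpha$ arises in the digit stage, each outside index in the same star has the same common prefix length with all labels in $\alpha$. Rows of $(G_1)_{\alpha\bar\alpha}$ with equal $(\mu,u)$ therefore coincide, so the rank is at most $5q$.
- If $\alpha$ arises in the last stage, it has at most $5q$ indices.

Adding the rank of $G_0$ proves part 3. ∎

### 3.2. Rank of a fixed cut

A cut chosen without knowledge of the random choices has high numerical rank.

**Lemma 3.3.** Fix a set $S$ of indices of $G$ with $M/3\le|S|\le2M/3$. With probability at least $1-e^{-m/288}$, every $Z$ of rank at most $M/1152$ satisfies
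$$\|G_{S\bar S}-Z\|_F^2\ge qM/72,\qquad\|G_{S\bar S}-Z\|\ge\sqrt q/6.$$

*Proof.* We project out the large eigenvalues of $G$ and compare the two norms of what remains of the cut.

*A projected commutator.* Let $D$ be diagonal, with entries $1$ on $S$ and $-1$ on $\bar S$. Put
$$P=I_{p/4}\otimes(I_4-U_4/4),\qquad\hat P=I_{mq}\otimes P,\qquad T=\hat P(GD-DG)\hat P.$$
The projector $P$ commutes with $\Pi_a$. It satisfies $P\Gamma=P\Lambda=2P$ and $PU_p=0$. Hence $\hat P$ commutes with $G$, and
$$\hat PG=8\sqrt q\,\hat P+V,$$
where $V$ has the blocks $2F\otimes\Pi_{a_\mu}P$ on heavy edges and zeros elsewhere. These blocks have norm $2\sqrt q$, and a star has at most four edges, so $\|V\|\le4\sqrt q$. With $X=\hat PD\hat P$ we have $T=VX-XV$. Therefore
$$\|T\|\le8\sqrt q.\tag{3.2}$$

*Its Frobenius norm.* Fix a left vertex $\mu$ and let $\nu=h(\mu)$. The $p\times p$ block of $T$ in position $((\mu,u),(\nu,u'))$ is
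$$2F_{uu'}\,P\operatorname{diag}(y)P\,\Pi_{a_\mu},\qquad y_z=D_{(\nu,u',z+a_\mu)}-D_{(\mu,u,z)}.$$
The entrywise square of $P$ is $P\circ P=I\otimes(I_4/2+U_4/16)\succeq I/2$. Thus
$$\|P\operatorname{diag}(y)P\|_F^2=y^T(P\circ P)y\ge\|y\|^2/2.$$

Let $Y_\mu\in[0,1]$ be the fraction of the $q^2p$ triples $(u,u',z)$ for which $y_z\ne0$, and let $Y=\sum_\mu Y_\mu$. Nonzero values of $y_z$ are $\pm2$, and $T$ is antisymmetric. It follows that
$$\|T\|_F^2\ge16\,q^2p\,Y.\tag{3.3}$$

*Expansion.* Let $f_\mu$ be the fraction of the indices at vertex $\mu$ that lie in $S$. Write $f=\bar f\mathbf 1+g$ with $g\perp\mathbf1$. Then $\bar f\in[1/3,2/3]$ and $\|g\|^2\le m\bar f(1-\bar f)$. Averaging over $a_\mu$ gives
$$\mathbb E[Y_\mu\mid h(\mu)=\nu]=f_\mu(1-f_\nu)+f_\nu(1-f_\mu).$$
Consequently,
$$\mathbb EY=\tfrac14f^T\mathcal A(\mathbf1-f)=m\bar f(1-\bar f)-\tfrac14g^T\mathcal Ag\ge\Big(1-\tfrac{\sqrt3}2\Big)\frac{2m}9\ge\frac m{36}.$$
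The $Y_\mu$ are independent. By Theorem A.2, $Y\ge m/72$ with probability at least $1-e^{-m/288}$. On this event, (3.3) gives $\|T\|_F^2\ge2qM/9$.

*Low-rank approximation.* Let $E=G_{S\bar S}-Z$. The only nonzero blocks of $GD-DG$ are $-2G_{S\bar S}$ and $2G_{S\bar S}^T$. So $T$ lies within Frobenius distance $\sqrt8\,\|E\|_F$ of a matrix of rank at most $2\operatorname{rank}Z$. The Eckart-Young theorem and (3.2) give
$$8\|E\|_F^2\ge\frac{2qM}9-128\,q\operatorname{rank}Z\ge\frac{qM}9.$$
Finally, $E$ has rank at most $M/2$, so $\|E\|^2\ge2\|E\|_F^2/M\ge q/36$. ∎

### 3.3. Realization by a network

It is not enough to find $G$ inside a GNH matrix, because the remaining entries could reveal the random choices. The next lemma controls the entire matrix.

**Lemma 3.4.** Suppose $L\ge2$, $d_0\ge w+8m$, $d_1\ge2m+1$ and $d_2\ge8m$. There are fixed weights, and a data set for each outcome of $G$, such that no pre-activation vanishes and, up to a fixed permutation,
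$$H=\begin{pmatrix}G&-G\\-G&G\end{pmatrix}\oplus\frac2mK\oplus H_0.\tag{3.4}$$
Here $H_0$ does not depend on the outcome, $\operatorname{rank}H_0\le8m$ and $\|H_0\|_F\le1$.

*Proof.* We describe the data, then the weights, and then compute $H$.

*Data.* A *class* is a triple $\gamma=(e,\theta,\theta')$, where $e=\{\mu,\nu\}$ is an edge with left end $\mu$ and $\theta,\theta'\in\{\pm1\}$. There are $8m$ classes. Let $\delta_\gamma\in\mathbb R^m$ have entries $\theta$ at $\mu$, $\theta'$ at $\nu$, and zero elsewhere. Then $\delta_\gamma^T\delta_\gamma=2$, and $\delta_{\gamma'}^T\delta_\gamma\le1$ for $\gamma'\ne\gamma$.

An input of class $\gamma$ consists of a vector $\xi\in\mathbb R^w$ followed by $8m$ selector coordinates. Selector $\gamma$ equals a constant $\tau>0$. The other selectors and any surplus inputs are zero.

Each class has $2w$ points, so $n=16mw$. Their vectors $\xi$ are the columns of a scaled square root of $K+\theta\theta'B_e$, each taken with both signs. The square root exists by Lemma 3.2. Choose the scale so that
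$$\sum_{\text{class }\gamma}\xi=0,\qquad\frac1n\sum_{\text{class }\gamma}\xi\xi^T=\frac14(K+\theta\theta'B_e).\tag{3.5}$$

*Weights.* In $W_1$, all weights leaving $\xi$ are zero. The weights from selector $\gamma$ to the first $2m+1$ neurons are
$$(2\cdot\mathbf1+\delta_\gamma,\ \ 2\cdot\mathbf1-\delta_\gamma,\ \ 3m).$$
These neurons are always active. Every other first-layer neuron receives weight $-1$ from each selector and is inactive.

The second layer has a neuron for each class $\gamma'$, with incoming weights $(\delta_{\gamma'},-\delta_{\gamma'},-1/m)$ padded by zeros. On class $\gamma$, its pre-activation is $\tau(2\delta_{\gamma'}^T\delta_\gamma-3)$. This equals $\tau$ if $\gamma'=\gamma$ and is at most $-\tau$ otherwise. All incoming weights of the other second-layer neurons are $-1$.

In each later layer, one neuron has all incoming weights $1$ and the others have all incoming weights $-1$. Thus every layer $\ell\ge2$ has exactly one active neuron, and no pre-activation vanishes.

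*The GNH matrix.* Each $J_i$ has a single nonzero row. On the weights from $\xi$ to the first $2m+1$ neurons, this row equals
$$(\delta_\gamma,-\delta_\gamma,-1/m)\otimes\xi.$$
On all other weights it equals $\tau v_\gamma$, where $v_\gamma$ depends only on the class. The cross terms between these two parts vanish by (3.5). The second part contributes $H_0=\frac{\tau^2}{8m}\sum_\gamma v_\gamma v_\gamma^T$, which has the stated properties for small $\tau$.

For the first part, sum $\frac14\delta_\gamma\delta_\gamma^T\otimes(K+\theta\theta'B_e)$ over the four classes of an edge $e=\{\mu,\nu\}$. The result has $K$ in blocks $(\mu,\mu)$ and $(\nu,\nu)$, and $B_e$ in blocks $(\mu,\nu)$ and $(\nu,\mu)$. Summing over the edges gives $G$, and hence the first summand of (3.4).

Neuron $2m+1$ contributes $m^{-2}\cdot2mK$. Its cross terms with the first $2m$ neurons cancel between the classes $(e,\theta,\theta')$ and $(e,-\theta,-\theta')$. ∎

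*Proof of Theorem 3.1.* Let $m$ be the largest power of two with $8m\le r$, so that $m\ge8$ and $m>r/16$. We will choose $q\le m$ and $p$ with $w=qp\le d_0/2$. Lemma 3.4 then applies, and $|H|$ is the same in every outcome.

*A good tree.* Separate the three summands of (3.4). For the first, use the tree of Lemma 3.2 and keep the two copies of each index together until the last split. For the second, restrict that tree to one diagonal block of $G$. For the third, use any balanced tree. The rank is at most $\max\{m+5q,8m\}\le r$, and the depth is $O(\log N)$.

*The returned tree.* Fix the random bits of the rule. By (2.1), the returned tree has a node $\alpha$ containing between one and two thirds of the indices of the first copy of $G$. Call this subset $S$. Then $G_{S\bar S}$ is a submatrix of $H_{\alpha\bar\alpha}$.

For an angle rule, $S$ does not depend on the outcome, so Lemma 3.3 applies directly.

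For a $\kappa$-column rule we use a union bound. A column of $H$ depends on at most four blocks $B_e$, so it takes at most $(p+1)^4\le N^4$ values. A node is determined by its path from the root and by the indices and values of the columns read on that path. The path has length at most $\lceil\log_2N\rceil$. Hence only $\exp(O(\kappa\log^2N))$ sets can occur as nodes. Apply Lemma 3.3 to all those that meet the first copy of $G$ in a balanced set. For small $c$, the total failure probability is at most $e^{-cr}$.

*Relative error.* Lemma 3.2 and (3.4) give $\|H\|_F\le33w\sqrt m$ and $\|H\|\le40w$. Outside the failure event, every $Z$ of rank at most $M/1152$ therefore satisfies
$$\frac{\|H_{\alpha\bar\alpha}-Z\|_F}{\|H\|_F}>\frac1{300\sqrt p},\qquad\frac{\|H_{\alpha\bar\alpha}-Z\|}{\|H\|}>\frac1{300\,p\sqrt q}.\tag{3.6}$$

*Parameters.* Put $t=1/(300\epsilon)\ge4$.

For the Frobenius norm, take $q=m$. Let $p$ be the largest power of four not exceeding $\min\{t^2,d_0/(2m)\}$. Then $p\ge4$ and $\sqrt p\le t$, and
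$$M=m^2p=\Omega(\min\{r^2/\epsilon^2,\ rd_0\}).$$

For the 2-norm, let $q$ be the largest power of two not exceeding $\min\{m,t^2/16\}$. Let $p$ be the largest power of four not exceeding $\min\{t/\sqrt q,\ d_0/(2q)\}$. Then $p\ge4$ and $p\sqrt q\le t$, and
$$M\ge\frac m4\min\{t\sqrt q,\ d_0/2\}=\Omega(\min\{r/\epsilon^2,\ r^{3/2}/\epsilon,\ rd_0\}).$$

In each case the relevant bound in (3.6) is at least $\epsilon$, and $R\le M/1152$ for small $c$. ∎

**Remark 3.5.** For $L=2$, constant width $d\ge128$ and $r=\lfloor d/2\rfloor$, the best rank is $O(\sqrt N)$, while angle rules need rank $\Omega(N)$ at Frobenius accuracy $1/1200$. For layer sizes $d_0\to64\to64$ with $d_0$ large, the best rank is at most 64. Angle rules then need rank $\Omega(N)$ at accuracy $N^{-1/2}$ in the Frobenius norm, or $N^{-1}$ in the 2-norm.

**Remark 3.6.** The theorem also holds for the regularized matrix $H+\lambda I$ with $0<\lambda\le1/N$. The off-diagonal blocks are unchanged, and the constants in (3.6) absorb the change in the norms.

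## 4. Matching angle rules

This section shows that entry magnitudes determine a tree as good as Theorem 3.1 permits. The results hold for all symmetric matrices.

### 4.1. An optimal rule

A matrix of small off-diagonal rank becomes a low-rank matrix once we discard the pairs that are close in its own tree. The rules never need to find this tree, which is used only in the analysis.

**Lemma 4.1.** Let $r_*(A)\le r$ and $\epsilon>0$. Let $\alpha$ be an index set, and let $C$ be a matrix indexed by $\alpha\times\bar\alpha$. Suppose that
$$C_{ij}^2\le\rho_ib_j,\qquad\rho_i,b_j\ge0,\qquad\sum_{j\in\bar\alpha}b_j\le\beta.$$
Then there is a set $\mathcal D\subset\alpha\times\bar\alpha$ such that:

- $\sum_{(i,j)\in\mathcal D}C_{ij}^2\le\epsilon^2\sum_{i\in\alpha}\rho_i$.
- Setting the entries of $A_{\alpha\bar\alpha}$ in $\mathcal D$ to zero leaves a matrix of rank at most $4r\beta/\epsilon^2$.

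*Proof.* Give index $j$ weight $b_j$, with $b_j=0$ on $\alpha$. Take an optimal tree for $A$. Repeatedly choose a minimal node whose unassigned indices have weight at least $\epsilon^2/2$, and assign all these indices to a new piece. This creates pieces $P_1,\dots,P_t$ with $t\le2\beta/\epsilon^2$. The remaining indices form $P_{t+1}$, of weight less than $\epsilon^2/2$. By minimality, every piece is a singleton or has weight less than $\epsilon^2$.

Let $\mathcal D$ contain the pairs in $\alpha\times\bar\alpha$ that lie in a common piece. Such a piece is not a singleton. Row $i$ therefore contributes at most $\epsilon^2\rho_i$, which proves the first claim.

For $v\le t$, the piece $P_v$ lies inside the node chosen at step $v$, and all later pieces lie outside that node. The block of $A$ between $P_v$ and the union of the later pieces thus has rank at most $r$. These $t$ blocks and their transposes cover each pair in different pieces exactly once. Their sum, after padding by zeros, has rank at most $2rt\le4r\beta/\epsilon^2$. Restricting it to $\alpha\times\bar\alpha$ proves the second claim. ∎

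**Theorem 4.2 (Upper bound).** For every $r\ge1$ there is a deterministic angle rule with the following property. Let $H$ be symmetric, and let $\eta=\min\{\|H-A\|_F:r_*(A)\le r\}$. For every $\epsilon\in(0,1]$ and every node $\alpha$ of the returned tree:

- $H_{\alpha\bar\alpha}$ has an approximation of rank at most $4r^2/\epsilon^2$ with Frobenius error at most $\epsilon\|H_{\alpha\bar\alpha}\|_F+3\eta$.
- If $\eta=0$, it has an approximation of rank at most $\min\{r/\epsilon^2,\ 5r^{3/2}/\epsilon\}$ with 2-norm error at most $\epsilon\|H\|$.

*Proof.* The rule minimizes $\big\||A'|-|H|\big\|_F$ over symmetric matrices $A'$ with $r_*(A')\le r$. This set is closed and the objective is coercive, so the minimizers form a nonempty compact set. The rule takes a minimizer $A'$ of smallest 2-norm and returns an optimal tree for it.

*Frobenius norm.* Let $A$ attain $\eta$. Since $A$ is a candidate, $\big\||A'|-|H|\big\|_F\le\eta$. The block $C=A'_{\alpha\bar\alpha}$ has rank at most $r$. By (2.2), Lemma 4.1 applies to $A$ and $C$ with $\rho_i=\|C_{i,:}\|^2$ and $\beta=r$.

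Let $Z$ be $A_{\alpha\bar\alpha}$ with the entries in $\mathcal D$ set to zero. Outside $\mathcal D$, the error $H_{\alpha\bar\alpha}-Z$ has Frobenius norm at most $\eta$. On $\mathcal D$ it agrees with $H$, so its Frobenius norm there is at most
$$\epsilon\|C\|_F+\eta\le\epsilon\|H_{\alpha\bar\alpha}\|_F+2\eta.$$
Adding the two bounds proves the first claim.

*2-norm.* If $\eta=0$, then $H$ is itself a minimizer. Hence $|A'|=|H|$ and $\|A'\|\le\|H\|$. The singular values $\sigma_j$ of $H_{\alpha\bar\alpha}$ satisfy
$$\sum_j\sigma_j^2=\|C\|_F^2\le r\|H\|^2.$$
So at most $r/\epsilon^2$ of them exceed $\epsilon\|H\|$.

For $k\ge4r^2$, the first claim with accuracy $2r/\sqrt k$ gives
$$k\,\sigma_{2k}^2\le\sum_{j>k}\sigma_j^2\le\frac{4r^2}k\cdot r\|H\|^2.$$
For smaller $k\ge1$, this follows from the preceding bound on $\sum_j\sigma_j^2$. Take $k=\lceil2r^{3/2}/\epsilon\rceil$. Then $\sigma_{2k}\le\epsilon\|H\|$, and rank $2k-1\le5r^{3/2}/\epsilon$ suffices. ∎

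### 4.2. A polynomial-time rule

Lemma 4.1 needs only weights $b_j$ with a small sum. We can search for cuts with such weights directly.

Let $\rho_i=\|H_{i,:}\|^2$. Define $N^2$ neighbor sets, counted with multiplicity:
$$E_{jt}=\{j\}\cup\{i:H_{ij}^2>t\rho_i/N\},\qquad1\le j\le N,\quad0\le t<N.$$
A set $S$ *cuts* $E_{jt}$ if it contains some but not all of its elements. For $S\subset X$, let $\Phi_X(S)$ be $1/N$ times the number of neighbor sets that are contained in $X$ and cut by $S$. We drop the subscript when $X=\{1,\dots,N\}$.

> **Algorithm 4.1. Cluster tree from entry magnitudes**
>
> **Input:** $|H|$. Start with $X=\{1,\dots,N\}$.
>
> 1. Solve the linear program that minimizes $\frac1N\sum_{E_{jt}\subset X}\operatorname{diam}_\Delta(E_{jt})$ over pseudometrics $\Delta$ on $X$ with $\sum_{i<j}\Delta_{ij}\ge2|X|^2/9$.
> 2. Map $(X,\Delta)$ to the line by the function $g$ of Theorem A.3.
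> 3. Among the nonempty proper sets $S=\{i\in X:g_i\le y\}$, choose one that minimizes $\Phi_X(S)/(|S|\,|X\setminus S|)$.
> 4. Place $S$ before $X\setminus S$. Apply steps 1–4 to each part with at least two indices.
>
> **Output:** the balanced tree obtained by halving the resulting order recursively.

**Theorem 4.3 (Polynomial-time rule).** Algorithm 4.1 is an angle rule that runs in expected polynomial time. Let $N\ge2$, let $r_*(H)\le r$ with $r\ge1$, and let $\epsilon\in(0,1]$. The returned tree $\mathcal T$ has the following properties:

- Every block $H_{\alpha\bar\alpha}$ has an approximation of rank $O(r^2\epsilon^{-2}\log^2N)$ with Frobenius error at most $\epsilon\|H_{\alpha,:}\|_F$.
- There is a symmetric $\tilde H$ with $r(\tilde H,\mathcal T)=O(r^2\epsilon^{-2}\log^4N)$ and $\|H-\tilde H\|_F\le\epsilon\|H\|_F$.

*Proof.* There are $N-1$ splits, each using a linear program of polynomial size and one call to Theorem A.3. This gives the running time.

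*The cut function.* For a set $S$, let $b_j$ be $1/N$ times the number of $t$ for which $S$ cuts $E_{jt}$. Then $\Phi(S)=\sum_jb_j$. The number $b_j$ is the maximum of $H_{ij}^2/\rho_i$ over $i$ on the other side of the cut, rounded up to a multiple of $1/N$, where $0/0=0$. Thus
$$H_{ij}^2\le\rho_ib_j\quad(i\in S,\ j\notin S),\qquad\Phi(S)\le2\operatorname{rank}H_{S\bar S}+1.\tag{4.1}$$
The second inequality is (2.2), applied to $H_{S\bar S}$ and to its transpose.

*One split.* By (2.1) and (4.1), an optimal tree for $H$ supplies a balanced cut of $X$ with $\Phi_X\le3r$. Its cut pseudometric is feasible in step 1, so the optimum is at most $3r$. For $S_y=\{i\in X:g_i\le y\}$, Theorem A.3 gives
$$\int\Phi_X(S_y)\,dy\le3r,\qquad\int|S_y|\,|X\setminus S_y|\,dy=\sum_{i<j}|g_i-g_j|=\Omega\Big(\frac{|X|^2}{\log N}\Big).$$
The ratio minimized in step 3 is at most the ratio of these integrals. Hence, for either part $X'$ of the split and an absolute constant $C$,
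$$\Phi_X(S)\le Cr\log N\cdot\frac{|X|-|X'|}{|X|}\le Cr\log N\cdot\ln\frac{|X|}{|X'|}.\tag{4.2}$$

*The final order.* Suppose that a prefix of the order cuts a neighbor set. The smallest recursion set $X$ containing this neighbor set is an interval, so it contains the last index of the prefix. Moreover, the split of $X$ cuts the neighbor set.

Summing (4.2) along the recursion path to that index therefore gives $\Phi=O(r\log^2N)$ for every prefix. A neighbor set cut by an interval is cut by one of two prefixes. So $\Phi(\alpha)=O(r\log^2N)$ for every $\alpha\in\mathcal T$. The first claim follows from (4.1) and Lemma 4.1, with $A=H$ and $C=H_{\alpha\bar\alpha}$.

*The whole matrix.* Let $h=\lceil\log_2N\rceil$, and use the first claim with accuracy $\epsilon/\sqrt{2h}$. For each pair of siblings $\alpha,\alpha'$, replace $H_{\alpha\alpha'}$ by the corresponding columns of the approximation to $H_{\alpha\bar\alpha}$. Replace $H_{\alpha'\alpha}$ by the transpose.

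Each of the $h$ levels adds at most $\epsilon^2\|H\|_F^2/h$ to the squared error. Each block $\tilde H_{\alpha\bar\alpha}$ consists of at most $h$ submatrices of replaced blocks, and each of these has rank $O(r^2\epsilon^{-2}\log^3N)$. ∎

### 4.3. Summary & contrast with related work

Table 1 collects the bounds for the layer sizes $d_0\to r\to r$. Here $N\le\frac32rd_0$, so the term $rd_0$ in Theorem 3.1 matches the trivial rank bound $N$.

*Table 1. Worst-case rank needed to approximate every off-diagonal block within $\epsilon$ times the norm of $H$, over GNH matrices with $r_*(H)\le r$. We assume $r\ge64$, $d_0\ge2r$ and $\epsilon\le1/1200$.*

| Tree | Frobenius norm | 2-norm |
|---|---|---|
| Best tree | at most $r$ | at most $r$ |
| Best angle rule | $\Theta(\min\{r^2/\epsilon^2,\ N\})$ | $\Theta(\min\{r/\epsilon^2,\ r^{3/2}/\epsilon,\ N\})$ |
| Algorithm 4.1 | $O(r^2\epsilon^{-2}\log^2N)$ | not analyzed |

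The analysis in [3] separates the sampling error from the error of the hierarchical approximation. The loss in Table 1 belongs to the second term and is present with exact entries. Near-optimal compression on the chosen tree, as in [1], cannot remove it, because Theorem 3.1 applies to every HSS approximation on that tree.

## 5. Conclusions

We have determined, up to constants, the worst-case blockwise rank needed when the cluster tree of a GNH matrix is chosen by angles. In the range of Table 1, an exact rank $r$ becomes $\min\{r^2/\epsilon^2,N\}$ in the Frobenius norm. A method with a better worst-case guarantee must use information beyond the entry magnitudes.

The examples are constructed rather than trained, and the constants are far from practical, so they do not conflict with the experiments in [3]. The lower bound concerns the HSS format used there. It does not cover formats with block-sparse corrections, or rules that exploit the data-dependent noise in sampled entries. Two open questions are whether the logarithmic factors in Theorem 4.3 can be removed, and how many signed columns are needed to avoid the loss.

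## Appendix A. Quoted results

**Theorem A.1** (Marcus, Spielman and Srivastava [9], by repeated 2-lifts of $K_{4,4}$). For every power of two $m\ge8$, there is a simple 4-regular bipartite graph on $m$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt3$.

**Theorem A.2** (Chernoff bound; see [5]). If $Y$ is a sum of independent random variables with values in $[0,1]$, then $\Pr(Y<\mathbb EY/2)\le e^{-\mathbb EY/8}$.

**Theorem A.3** (Bourgain [2]; Linial, London and Rabinovich [8]). There is an absolute constant $c'>0$ with the following property. Given a pseudometric $\Delta$ on $k\ge2$ points, one can find in expected polynomial time real numbers $g_i$ with
$$|g_i-g_j|\le\Delta_{ij},\qquad\sum_{i<j}|g_i-g_j|\ge\frac{c'}{\log k}\sum_{i<j}\Delta_{ij}.$$
The function $g$ is one coordinate of Bourgain's embedding, namely the distance to a subset.

## References

[1] N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco and D. Persson, *Quasi-optimal hierarchically semi-separable matrix approximation*, arXiv:2505.16937.

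[2] J. Bourgain, *On Lipschitz embedding of finite metric spaces in Hilbert space*, Israel J. Math. 52 (1985).

[3] C. Chen, S. Reiz, C. Yu, H.-J. Bungartz and G. Biros, *Fast approximation of the Gauss-Newton Hessian matrix for the multilayer perceptron*, arXiv:1910.12184.

[4] T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco and D. Persson, *Near-optimal hierarchical matrix approximation from matrix-vector products*, arXiv:2407.04686.

[5] D. Dubhashi and A. Panconesi, *Concentration of Measure for the Analysis of Randomized Algorithms*, Cambridge University Press, 2009.

[6] A. P. Goucha and J. Gouveia, *The phaseless rank of a matrix*, SIAM J. Appl. Algebra Geom. 5 (2021).

[7] T. Leighton and S. Rao, *Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms*, J. ACM 46 (1999).

[8] N. Linial, E. London and Y. Rabinovich, *The geometry of graphs and some of its algorithmic applications*, Combinatorica 15 (1995).

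[9] A. W. Marcus, D. A. Spielman and N. Srivastava, *Interlacing families I: Bipartite Ramanujan graphs of all degrees*, Ann. of Math. 182 (2015).

[10] S. Oum and P. Seymour, *Approximating clique-width and branch-width*, J. Combin. Theory Ser. B 96 (2006).

[11] T. Parshakova, T. Hastie, E. Darve and S. Boyd, *Factor fitting, rank allocation, and partitioning in multilevel low rank matrices*, arXiv:2310.19214.

[12] E. Rebrova, G. Chávez, Y. Liu, P. Ghysels and X. S. Li, *A study of clustering techniques and hierarchical matrix formats for kernel ridge regression*, IEEE IPDPS Workshops, 2018.

[13] C. D. Yu, J. Levitt, S. Reiz and G. Biros, *Geometry-oblivious FMM for compressing dense SPD matrices*, SC17, 2017; arXiv:1707.00164.
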